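# Unavoidable Cuts over 2-Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** White conjectured that his classical logic of actions has cut elimination over general 2-categories with suitable limits. We read his rules with 2-cells in place of the order on actions, and show that the conjecture fails. Over the opposite of the 2-category of finite, or of finitely presented, categories, two substitutions are provably equivalent exactly when they become isomorphic on fundamental groupoids: even atomic sequents are therefore undecidable. We also construct a locally posetal base, with finite hom-posets and computable finite PIE limits, over which the smallest proofs of atomic sequents have no computable size bound, even if types and 1-cells are not counted. If substitution is required to preserve falsity, there is a positive counterpart. Over every countable 2-category with comma objects and a terminal object, two structural rules replace cut, and over the opposite of finite loop-free categories the logic is complete for groupoids.

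**Contents**

1. Introduction
2. Comma Objects and Covers
3. The Sequent Calculus
4. Semantics
5. Finite Categories
6. A Locally Posetal Example

## 1 Introduction

### 1.1 Background

This paper is about the role of cut in a logic whose substitutions are related by 2-cells. The logic is that of White (2012). It is classical, its types are the objects of a base category, and its left quantifier rule contains the Beck–Chevalley condition for comma squares. White's bases are categories of partial maps, but in his §1.1 he proposes a wider principle: closure of the base under limits should be enough for cut elimination. He states this for locally posetal 2-categories with PIE limits (products, inserters and equifiers), and conjectures it for general 2-categories.

We take the conjecture in its direct sense, keeping the rules and reading the order between 1-cells as the existence of a 2-cell. Both forms of the principle then fail, and they fail for *atomic sequents*, those of the form $f^*P\vdash g^*P$ with $P$ an atom. A cut-free proof of such a sequent requires a zigzag of 2-cells from $f$ to $g$. With cut, and with finite categories as types, it is enough that $f$ and $g$ be isomorphic on fundamental groupoids (Theorem 2). This condition is undecidable, so no change of rules can confine proof search to a computable finite set of sequents.

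The order-enriched case is no better. There we give an example in which the size of proofs has no computable bound, even when all data from the base come free of charge (Theorem 4).

Something does survive. Suppose that the base is countable and that substitution preserves falsity. Then cut can be replaced by two structural rules which respect subformulae up to substitution (Theorem 1), although our example shows that the number of uses of the second cannot be computably bounded. The same argument identifies the whole of this logic over finite loop-free categories (Theorem 3).

The nearest positive result is that of Clarke, Scherer and Zeilberger (2025), who give a cut-free calculus for free bifibrations, without negation, Beck–Chevalley or 2-cells in the base. The related undecidability theorem of Dawson, Paré and Pronk (2003) concerns equality of 2-cells, and so identity of proofs rather than provability. Helfer (2019) uses 2-fibrations to prove homotopy invariance for first-order logic.

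It is well known that unrestricted rules make directed equality symmetric. The difficulty goes back to Lawvere (1970), and Laretto, Loregian and Veltri (2025) avoid it by a system of polarities. Our Lemma 2 begins with a version of this observation. Our contribution is to determine what symmetry and Beck–Chevalley together can prove, and at what cost.

### 1.2 Refinements and Possible Worlds

Think of a 1-cell as an action and of a 2-cell as a refinement of one action by another. Because of symmetry, actions joined by a zigzag of refinements have the same effect on possible worlds. Beck–Chevalley then says that every world has a preimage in the comma object of two such actions.

The base need not have a 1-cell which produces this preimage, since a 1-cell into a comma object requires a single refinement, pointing the right way. A cut can nevertheless move the argument to the comma object. There new actions are available, which give new zigzags, and the process can be repeated.

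## 2 Comma Objects and Covers

### 2.1 Notation

**Definition 1.** A *base* is a 2-category $\mathfrak K$ with a terminal object and comma objects. Thus, for $f:A\to B$ and $g:C\to B$, there are
$$\hat g:f{\downarrow}g\to A,\qquad \hat f:f{\downarrow}g\to C,\qquad f\hat g\Rightarrow g\hat f,$$
which induce isomorphisms of categories $\mathfrak K(X,f{\downarrow}g)\cong\mathfrak K(X,f){\downarrow}\mathfrak K(X,g)$. A base is *countable* if it has countably many objects, 1-cells and 2-cells.

A base has products, which are comma objects over the terminal object. Every 2-category with finite PIE limits is a base.

We write $f\Rightarrow g$ to say that there is a 2-cell from $f$ to $g$. We write $f\simeq g$, and call $f$ and $g$ *homotopic*, if they are joined by a finite zigzag of 2-cells. Homotopy is compatible with composition and pairing. The set of homotopy classes is $\pi_0\mathfrak K(A,B)$.

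### 2.2 Covers

**Definition 2.** An *elementary cover* of $A$ is a projection $\hat g:f{\downarrow}g\to A$ such that $f\simeq g\tau$ for some $\tau:A\to C$. A *cover of length $r$* is a composite of $r\ge0$ elementary covers.

**Lemma 1.** *If $u\simeq v:X\to B$, then there are an elementary cover $e:X'\to X$ and a 1-cell $e':X'\to X$ with $e\Rightarrow e'$ and $ue\Rightarrow ve'$.*

*Proof.* The 1-cells $\langle 1,u\rangle,\langle 1,v\rangle:X\to X\times B$ are homotopic. Let $e,e'$ be the projections of their comma object, and take $\tau=1$. The two components of the universal 2-cell are the required 2-cells. ∎

## 3 The Sequent Calculus

### 3.1 The Rules

Each object has countably infinitely many atoms. Formulae are built from atoms, $\top$ and $\bot$ by $\neg,\wedge,\vee$, substitutions $f^*$ and quantifiers $\exists_g$ (White's $\coprod_g$).

We absorb White's rules for composition and identities by identifying $f^*g^*P$ with $(gf)^*P$ and $1^*P$ with $P$. Every formula is then uniquely $f^*P$, where $P$ does not begin with a substitution. The sides of a sequent are finite sets of formulae, all of one type. Substitution acts on them elementwise, except that $f^*\Delta=\{f^*\bot\}$ when a right-hand side $\Delta$ is empty.

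**Definition 3** (White 2012, §4)**.** The calculus $\mathsf W$ has the axioms
$$\Gamma,P\vdash P,\Delta\qquad\quad \Gamma,\bot\vdash\Delta\qquad\quad \Gamma\vdash f^*\top,\Delta .$$
It has weakening, cut, and the classical left and right rules for $f^*(P\wedge Q)$ and $f^*(P\vee Q)$, with minor formulae $f^*P$ and $f^*Q$. Its other rules are
$$\frac{\Gamma,f^*\bot\vdash\Delta\qquad\Gamma\vdash f^*P,\Delta}{\Gamma,f^*\neg P\vdash\Delta}\,\neg\mathrm L\qquad
\frac{\Gamma,f^*P\vdash f^*\bot,\Delta}{\Gamma\vdash f^*\neg P,\Delta}\,\neg\mathrm R\qquad
\frac{\Gamma\vdash\Delta}{f^*\Gamma\vdash f^*\Delta}\,f^*$$
$$\frac{\hat g^*\Gamma,\hat f^*P\vdash\hat g^*\Delta}{\Gamma,f^*\exists_gP\vdash\Delta}\,\exists\mathrm L\qquad
\frac{\Gamma\vdash\tau^*P,\Delta\qquad f\Rightarrow g\tau}{\Gamma\vdash f^*\exists_gP,\Delta}\,\exists\mathrm R$$
and, whenever $f\Rightarrow g$,
$$\frac{\Gamma,f^*P\vdash\Delta}{\Gamma,g^*P\vdash\Delta}\,{\Rightarrow}\mathrm L\qquad
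\frac{\Gamma\vdash g^*P,\Delta}{\Gamma\vdash f^*P,\Delta}\,{\Rightarrow}\mathrm R\qquad
\frac{\Gamma,g^*\Gamma'\vdash g^*\Delta',\Delta}{\Gamma,f^*\Gamma'\vdash f^*\Delta',\Delta}\,{\Rightarrow}\mathrm{LR}.$$
The calculus $\mathsf W^t$ has, in addition, the *totality axioms* $\Gamma,f^*\bot\vdash\Delta$.

The totality axioms are natural here, since a terminal object makes every 1-cell total in White's sense. All our negative results hold both with and without them.

### 3.2 Homotopy and Descent

**Definition 4.** The *homotopy rule* replaces $f^*P$ by $g^*P$, on either side of a sequent, when $f\simeq g$. The *descent rule* is
$$\frac{e^*\Gamma\vdash e^*\Delta}{\Gamma\vdash\Delta}\qquad(e\text{ an elementary cover}).$$
The calculus $\mathsf W^d$ is $\mathsf W^t$ with these two rules and without cut.

**Lemma 2.** *Homotopy and descent are derivable in $\mathsf W$. If $f\simeq g$ and $Q$ is quantifier-free, then $f^*Q\vdash g^*Q$ has a proof in $\mathsf W$ without quantifiers.*

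*Proof.* Suppose that $f\Rightarrow g:A\to B$. An axiom and ${\Rightarrow}\mathrm L$ give $g^*Q\vdash f^*Q$.

For the converse, let $\lambda:d_0\Rightarrow d_1$ be the universal 2-cell of $1_B{\downarrow}1_B$. Let $s:B\to1_B{\downarrow}1_B$ classify the identity 2-cell, and put $k=sd_1$. Then $d_0k=d_1$, and the pair $(\lambda,1_{d_1})$ determines a 2-cell $1\Rightarrow k$.

For any $P$ of type $1_B{\downarrow}1_B$, we have $\vdash P,\neg P$. Substitution gives $\vdash k^*P,k^*\neg P$, and ${\Rightarrow}\mathrm R$ gives $\vdash k^*P,\neg P$. A cut with $P,\neg P\vdash$ now gives $P\vdash k^*P$. For $P=d_0^*Q$ this is $d_0^*Q\vdash d_1^*Q$. Substituting the 1-cell which classifies $f\Rightarrow g$, we obtain $f^*Q\vdash g^*Q$. Cuts along a zigzag give the homotopy rule and the last assertion.

Now let $e=\hat g$, with $f\simeq g\tau$. From $\vdash\tau^*\top$ we get $\vdash(g\tau)^*\exists_g\top$ by $\exists\mathrm R$, and then $\vdash f^*\exists_g\top$ by homotopy. From $e^*\Gamma\vdash e^*\Delta$ we get $\Gamma,f^*\exists_g\top\vdash\Delta$ by weakening and $\exists\mathrm L$. A cut gives descent. ∎

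## 4 Semantics

### 4.1 Definitions

**Definition 5.** A *Kripke model* is a functor $\Psi$ from the underlying category of $\mathfrak K$ to sets such that

1. $\Psi f=\Psi g$ whenever $f\Rightarrow g$, and
2. if $\Psi f(a)=\Psi g(c)$, then some $z\in\Psi(f{\downarrow}g)$ has $\Psi\hat g(z)=a$ and $\Psi\hat f(z)=c$.

An *assignment* gives a subset of $\Psi(A)$ for each atom of type $A$. We extend it to values $[\![P]\!]$, using Boolean operations for the connectives, inverse image for $f^*$ and direct image for $\exists_g$. A sequent is *valid* in $\Psi$ if, for every assignment, the intersection of the values on its left lies in the union of those on its right.

Condition 2 is the analogue, for comma squares, of the Mayer–Vietoris axiom of Brown (1962).

### 4.2 Soundness

**Proposition 1.** *$\mathsf W^t$ is sound for Kripke models. For the rules other than $\exists\mathrm L$, condition 1 is enough.*

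*Proof.* Let $a$ satisfy $\Gamma$ and $f^*\exists_gP$, so that $\Psi f(a)=\Psi g(c)$ for some $c\in[\![P]\!]$. The element $z$ of condition 2 satisfies $\hat g^*\Gamma$ and $\hat f^*P$. If the premise of $\exists\mathrm L$ is valid, then $z$ satisfies a member of $\hat g^*\Delta$, and so $a$ satisfies a member of $\Delta$.

The other rules follow from condition 1 and the fact that inverse images preserve Boolean operations. ∎

### 4.3 Completeness

Turning existential axioms into rules is a familiar way of recovering cut-free proofs (Coste, Lombardi and Roy 2001; Negri 2003), and descent is a rule of this kind. The proof below is a Hintikka construction in which the type of the sequent is allowed to change.

**Theorem 1.** *Over a countable base, the following are equivalent for any sequent:*

1. *it is provable in $\mathsf W^t$;*
2. *it is valid in every Kripke model;*
3. *it is provable in $\mathsf W^d$.*

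*Proof.* Proposition 1 shows that 1 implies 2, and Lemma 2 that 3 implies 1. So let $\Gamma_0\vdash\Delta_0$, of type $X_0$, be unprovable in $\mathsf W^d$.

We construct 1-cells $e_n:X_{n+1}\to X_n$ and sequents $\Gamma_n\vdash\Delta_n$ of type $X_n$, all unprovable in $\mathsf W^d$. Whenever $P$ occurs at stage $n$, $e_n^*P$ will occur on the same side at stage $n+1$. We use the $e_n$ to transport formulae, and 1-cells out of $X_n$, to later stages. There are four kinds of task.

- **(a)** Given a formula $f^*P$ of the sequent, with $P$ a negation, conjunction or disjunction, apply its rule backwards, keeping the principal formula. Choose an unprovable premise. For $\neg\mathrm L$ this is the second premise, since the first is a totality axiom.
- **(b)** Given $f^*\exists_gP$ on the left, pass to the premise of $\exists\mathrm L$, keeping the principal formula in $\Gamma$. Here $e_n=\hat g$.
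- **(c)** Given $f^*\exists_gP$ on the right, and $\tau$ with $f\simeq g\tau$, add $\tau^*P$ on the right. The result is unprovable because of $\exists\mathrm R$ and homotopy.
- **(d)** Given $u\simeq v:X_n\to B$, let $e_n$ be the cover of Lemma 1 and substitute it in the sequent. The result is unprovable because of descent.

In (a) and (c), $e_n$ is the identity. Each stage presents countably many tasks. We can therefore arrange that every task is eventually carried out on its transported data.

Put
$$\Psi(B)=\operatorname{colim}_n\pi_0\mathfrak K(X_n,B).$$
This satisfies condition 1. If $\Psi f[a]=\Psi g[c]$, then $fa\simeq gc$ at some stage. Task (d) gives $e\Rightarrow e'$ and $fae\Rightarrow gce'$. Hence there is $z$ with $\hat gz=ae$ and $\hat fz=ce'\simeq ce$, which is condition 2.

Assign to an atom $P$ the set of all $[f]$ such that $f^*P\in\Gamma_n$ for some $n$. We claim that, for every formula $P$,
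$$f^*P\in\Gamma_n\ \text{ implies }\ [f]\in[\![P]\!],\qquad f^*P\in\Delta_n\ \text{ implies }\ [f]\notin[\![P]\!].$$
We argue by induction on the number of connectives and quantifiers, absorbing any initial substitution of $P$ into $f$.

If the claim failed for an atom, some stage would have $f'^*P$ on the left and $f^*P$ on the right, with $f'\simeq f$. That sequent follows from an axiom by homotopy. The axioms likewise deal with $\top$ and $\bot$, and (a) deals with the connectives.

For $f^*\exists_gP$ on the left, (b) puts $\hat f^*P$ on the left, and $[f]=\Psi g[\hat f]$ because $f\hat g\Rightarrow g\hat f$. For $f^*\exists_gP$ on the right, suppose that $[f]=\Psi g[\tau]$. Then $f\simeq g\tau$ at some stage, so (c) and the inductive hypothesis give $[\tau]\notin[\![P]\!]$.

The claim follows, and so $[1_{X_0}]$ refutes $\Gamma_0\vdash\Delta_0$. ∎

### 4.4 Atomic Sequents

**Proposition 2.** *Let $f,g:A\to B$ be 1-cells of a countable base, and let $P$ be an atom of type $B$. In each of $\mathsf W$ and $\mathsf W^t$, the sequent $f^*P\vdash g^*P$*

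1. *has a proof whose cut formulae are quantifier-free iff $f\simeq g$;*
2. *has a proof iff $fe\simeq ge$ for some cover $e$.*

*Proof.* Lemma 2 gives both implications from right to left.

Only cut can remove the last quantifier from a sequent. A proof as in 1 therefore makes no use of $\exists\mathrm L$, and is sound for the functor $\pi_0\mathfrak K(A,-)$. Assigning $\{[f]\}$ to $P$ and evaluating at $[1_A]$, we get $[g]=[f]$.

For 2, build a tower over $A$ as in Theorem 1, using only tasks (d) and ignoring the sequents. Its composites are covers, and its colimit $\Psi$ is a Kripke model. The same assignment gives $[f]=[g]$ in $\Psi(B)$, so $fe\simeq ge$ at some stage. ∎

**Remark 1.** Part 2 does not depend on negation. Consider any 2-fibration in meet-semilattices, with $g^*\le f^*$ when $f\Rightarrow g$, whose substitutions have left adjoints satisfying Frobenius and Beck–Chevalley for comma squares. In the notation of Lemma 2 we have $d_1^*\dashv s^*$, so Frobenius gives
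$$k^*P=\exists_ss^*P=P\wedge d_1^*\top=P.$$
Thus homotopic 1-cells induce equal substitutions. Beck–Chevalley then gives $\exists_e\top=\top$ for an elementary cover $e$, and by Frobenius $e^*$ reflects the order. Since Kripke models give such fibrations, the atomic sequents valid in all of them are exactly those of part 2.

**Definition 6.** The *size* of a proof is its number of inferences, plus the number of occurrences in it of atoms, $\top$, $\bot$, connectives and quantifiers. Types, 1-cells and 2-cells contribute nothing.

The next proof uses an idea of Parikh (1973): the existence of a proof of a given shape can be expressed by a formula.

**Proposition 3.** *There is a computable function $r$ such that, over any countable base, if an atomic sequent $f^*P\vdash g^*P$ has a proof in $\mathsf W^t$ of size at most $n$, then $fe\simeq ge$ for a cover $e$ of length at most $r(n)$.*

*Proof.* Bases are the models of a finite first-order theory, with sorts for objects, 1-cells and 2-cells.

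Write each subformula in a proof with exactly one initial substitution, and replace the types and 1-cells by variables. Up to the names of atoms, proofs of size at most $n$ then have finitely many shapes, which can be listed. An instance of a shape is a proof just when certain conditions hold on equality of composites, existence of 2-cells, and squares being comma squares. These conditions are first-order. So we can compute a formula $\chi_n(f,g)$ saying that the sequent has a proof of size at most $n$.

Let $\rho_r(f,g)$ say that $fe\simeq ge$ for a cover $e$ of length at most $r$, where this homotopy and those required by Definition 2 are zigzags of length at most $r$. This too is first-order, and $\rho_r$ implies $\rho_{r+1}$.

For each $n$, the theory of bases proves $\forall f,g\,(\chi_n\to\rho_r)$ for some $r$. Otherwise compactness and the Löwenheim–Skolem theorem would give a countable base with 1-cells satisfying $\chi_n$ and no $\rho_r$, contrary to Proposition 2. We compute $r(n)$ by enumerating first-order proofs until such an implication appears. ∎

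## 5 Finite Categories

### 5.1 The Bases

Call a category *loop-free* if it has no directed cycle of non-identity arrows. Let $\mathfrak C$ be one of the following full sub-2-categories of $\mathbf{Cat}$:

- the finite loop-free categories;
- the finite categories;
- the finitely presented categories.

The cocomma object of $f:B\to A$ and $g:B\to C$ consists of $A$ and $C$, as disjoint full subcategories, together with the arrows $\int^bA(a,fb)\times C(gb,c)$ from $a$ to $c$. The first two classes are closed under this construction. The third is closed under finite coproducts, coinserters and coequifiers, since each of these adds only finitely many generators and relations. All three contain the empty category.

So $\mathfrak K=\mathfrak C^{\mathrm{op}}$, with only the 1-cells reversed, is a base. In the first two cases its hom-categories are finite, and in the third it has finite PIE limits. We make it countable by passing to a skeleton.

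From here on we draw all arrows in $\mathfrak C$. Functors $u,v:B\to X$ thus give a sequent $u^*P\vdash v^*P$ of type $X$. If $u\simeq v$, Lemma 1 gives $e,e':X\to X'$ with $e\Rightarrow e'$ and $eu\Rightarrow e'v$.

We write $\gamma:X\to\Pi X$ for the universal functor into a groupoid. The groupoid $\Pi X$ is equivalent to the fundamental groupoid of the nerve of $X$ (Gabriel and Zisman 1967).

**Example 1.** For a groupoid $G$, let $\Psi_G(A)$ be the set of isomorphism classes of functors $A\to G$. Natural transformations between such functors are invertible, which gives condition 1 of Definition 5. An isomorphism $af\cong cg$ induces a functor on the cocomma object, which gives condition 2. So $\Psi_G$ is a Kripke model.

### 5.2 Subdivision

Let $\Lambda$ be the poset of integers in which $k<k\pm1$ for even $k$. A *path* in $X$ is a functor $p:\Lambda\to X$ which sends all but finitely many arrows to identities. It is a sequence of arrows pointing alternately forwards and backwards. It has a source and a target, namely its values far to the left and right, and it determines an arrow $[p]$ of $\Pi X$.

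Write $p\sim q$ if $p$ and $q$ are joined by a zigzag of natural transformations between paths, all of whose components far to the left and right are identities. This description of homotopy in categories is not new: see Minian (2002) and, for this model of paths, arXiv:2612.49245. We prove the one fact about it that we need.

**Lemma 3.** *If $[p]=[q]$, then $p\sim q$.*

*Proof.* Three consecutive arrows $(a,1,b)$ can be replaced by $(c,1,1)$ or by $(1,1,c)$, where $c$ is the composite of $a$ and $b$. The transformation has component $b$, respectively $a$, at the two inner vertices, and identities elsewhere. In particular, an arrow can slide two places through identities. Two consecutive arrows $(a,a)$ can be replaced by $(1,1)$, using the component $a$ at the inner vertex.

Arrows of $\Pi X$ are zigzag words modulo three relations: deleting an identity, composing adjacent letters with the same direction, and cancelling a letter against its inverse. Any word can be laid out along $\Lambda$, padded with identities, and every path is such a layout. Two layouts of one word are related by $\sim$, because we can slide their letters to common positions far to the right, last letter first. Deleting an identity does not change the path. The other two relations are instances of the replacements above, for suitable layouts. ∎

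**Lemma 4.** *Let $u,v:B\to X$ be in $\mathfrak C$, with $\gamma u\cong\gamma v$. There are a finite poset $B'$ and a functor $t:B'\to B$ such that*

1. *$ut\simeq vt$, and*
2. *for any functors $h,k:B\to Y$, if $ht\Rightarrow kt$ then $h\Rightarrow k$.*

*Proof.* Fix an isomorphism $\theta:\gamma u\to\gamma v$ and a finite set of generating arrows of $B$.

A *configuration* consists of objects $x_b$ of $X$, one for each object $b$ of $B$, and paths $p_\beta$ from $x_b$ to $x_{b'}$, one for each generator $\beta:b\to b'$. A morphism of configurations consists of arrows $x_b\to y_b$ and transformations $p_\beta\Rightarrow q_\beta$ which have those arrows as their far components. The functor $u$ gives a configuration $\bar u$: here $x_b=ub$, and $p_\beta$ sends $0\to1$ to $u\beta$ and all other arrows to identities. Define $\bar v$ in the same way.

Take a configuration and an arrow $a$, in either direction, between $x_b$ and some object $y$. Replace $x_b$ by $y$, and append $a$, far out and in a position of the right parity, to every end of a path which belongs to $b$. The old and new configurations are joined by a morphism, with components $a$ on the altered tails and identities elsewhere.

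Start from $\bar u$, and do this along a zigzag representing $\theta_b$, for each $b$. We reach a configuration with objects $vb$ in which
$$[p_\beta]=\theta_{b'}\,\gamma(u\beta)\,\theta_b^{-1}=\gamma(v\beta).$$
By Lemma 3, this is joined to $\bar v$ by a zigzag of morphisms.

The whole zigzag from $\bar u$ to $\bar v$ involves finitely many paths. Choose $N\geq1$ so that all their non-identity arrows lie in the segment of $\Lambda$ from $-2N$ to $2N$. Form $B'$ from the objects of $B$ by attaching a copy of that segment for each generator $\beta:b\to b'$, with $-2N$ at $b$ and $2N$ at $b'$. This is a finite poset. Let $t$ send the arrow $0\to1$ of that copy to $\beta$, and all its other arrows to identities. The zigzag of configurations restricts to a zigzag from $ut$ to $vt$, which proves 1.

A transformation $ht\Rightarrow kt$ has equal components at the ends of any arrow which $t$ sends to an identity. In the copy for $\beta$, its components at $0$ and $1$ are therefore those at $b$ and $b'$. So its components at the objects of $B$ are natural for every generator, which proves 2. ∎

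### 5.3 The Fundamental Groupoid

**Theorem 2.** *Over any of the three bases of Section 5.1, let $u,v:B\to X$ and let $P$ be an atom of type $B$. Then $u^*P\vdash v^*P$ is provable in $\mathsf W$, or equivalently in $\mathsf W^t$, iff $\gamma u\cong\gamma v$.*

*Proof.* If the sequent is provable, it is valid in $\Psi_{\Pi X}$. Assigning $\{[\gamma u]\}$ to $P$ and evaluating at $[\gamma]$, we get $\gamma v\cong\gamma u$.

Conversely, take $t$ from Lemma 4 and apply Lemma 1 to $ut\simeq vt$. We get an elementary cover $e$, with $e\Rightarrow e'$ and $eut\Rightarrow e'vt$. By the second part of Lemma 4,
$$eu\Rightarrow e'v\Leftarrow ev.\tag{1}$$
Proposition 2 now applies. ∎

**Corollary 1.** *Over each of the three bases, cut elimination fails for $\mathsf W$ and for $\mathsf W^t$: some atomic sequent needs a cut on a quantified formula.*

*Proof.* We use the six-point sphere (Stong 1966; McCord 1966). This is the poset $X$ with $a_i<b_j<c_k$ for all $i,j,k\in\{0,1\}$. Its nerve is the surface of an octahedron, which is simply connected. So, for a constant map $v:X\to X$, Theorem 2 gives a proof of $P\vdash v^*P$.

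A monotone map $h\ge1_X$ fixes $c_0$ and $c_1$. It then fixes $b_j$, since $b_j\le h(b_j)\le c_0,c_1$, and in the same way it fixes $a_i$. The case $h\le1_X$ is dual. So $1_X$ is homotopic only to itself, and Proposition 2 shows that quantifier-free cuts are not enough. ∎

**Corollary 2.** *There is a finite poset $X$ such that, over each of the three bases, provability of atomic sequents of type $X$ is undecidable, in $\mathsf W$ and in $\mathsf W^t$.*

*Proof.* There is a finitely presented group with unsolvable word problem (Novikov 1955; Boone 1959). Let $X$ be the face poset of a finite connected simplicial complex with this fundamental group. From a word we can compute a closed zigzag in $X$ representing it, that is, a monotone map $u:B\to X$ from a finite poset whose nerve is a circle. For constant $v$, we have $\gamma u\cong\gamma v$ iff the word is trivial. Now apply Theorem 2. ∎

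### 5.4 Groupoid Models

In the loop-free case, groupoids account for all sequents.

**Theorem 3.** *Over the opposite of the 2-category of finite loop-free categories, a sequent is provable in $\mathsf W^t$ iff it is valid in $\Psi_G$ for every countable groupoid $G$.*

*Proof.* Soundness follows from Example 1. For completeness, we show that the countermodel $\Psi$ of Theorem 1 is of the form $\Psi_G$.

Its tower is now a chain $X_0\to X_1\to\cdots$ of full embeddings. Let $X_\infty$ be the union, and let $G=\Pi X_\infty=\operatorname{colim}\Pi X_n$. Composition with $\gamma$ gives a natural map $\Psi(B)\to\Psi_G(B)$.

*The map is injective.* Let $u,v:B\to X_\infty$ have $\gamma u\cong\gamma v$. Since $B$ is finite, this already holds in some $\Pi X_m$. Take $t$ from Lemma 4. When task (d) is carried out for $ut\simeq vt$, we obtain (1), and so $[u]=[v]$ in $\Psi(B)$.

If $v$ is constant, then so is $e'v$. So (1) also shows the following.

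> (∗) If $D$ is finite and loop-free, and $u:D\to X_\infty$ has $\gamma u$ isomorphic to a constant functor, then $u$ has a cocone in $X_\infty$.

*The map is surjective.* Given $w:B\to G$, we construct $u:B\to X_\infty$ and $\theta:\gamma u\cong w$ by induction on the number of objects of $B$. The empty case is trivial. Otherwise, choose an object $b$ which is the source of no non-identity arrow. Suppose that $u$ and $\theta$ are defined on the full subcategory $B_0$ of the other objects. We have a finite diagram
$$d:B_0{\downarrow}b\longrightarrow\gamma{\downarrow}wb,\qquad d(\beta:b_0\to b)=(ub_0,\ w\beta\circ\theta_{b_0}).$$

The category $\gamma{\downarrow}wb$ is nonempty and connected, since every arrow of $G$ is a zigzag. Its projection to $X_\infty$ is faithful and reflects identities, so it is loop-free and has finite hom-sets. The image of $d$ therefore lies in a nonempty, connected, finite loop-free subcategory $D$.

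By (∗), the projection $D\to X_\infty$ has a cocone $\lambda$, with vertex $x$. For an object $(y,\xi)$ of $D$, consider
$$\xi\circ\gamma(\lambda_{(y,\xi)})^{-1}:x\to wb.$$
This arrow is the same at both ends of any arrow of $D$, so it is independent of $(y,\xi)$. Call it $\theta_b$, and put $ub=x$ and $u\beta=\lambda_{d(\beta)}$. The cocone equations make $u$ a functor, and $\theta_b\circ\gamma(u\beta)=w\beta\circ\theta_{b_0}$ by construction. Since $B$ is finite, $u$ lands in some $X_n$. ∎

## 6 A Locally Posetal Example

In Theorem 2 a single elementary cover was always enough, and the undecidability lay in finding it. We end with a base where the *number* of covers is the obstacle.

### 6.1 Systems

Fix a finitely presented monoid $M=\langle\Sigma\mid R\rangle$ with unsolvable word problem (Post 1947).

**Definition 7.** A *system* $X$ consists of

- a set $S_X$ of *states* and a poset $T_X$;
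- functions $\mathrm{lo},\mathrm{hi}:S_X\to T_X$ with $\mathrm{lo}\le\mathrm{hi}$, a state $x$ being called *enabled* if $\mathrm{lo}(x)=\mathrm{hi}(x)$;
- for each $a\in\Sigma$, a partial function $x\mapsto x\cdot a$ on $S_X$, defined exactly on the enabled states.

For each relation $(l,l')\in R$, we require that $x\cdot l=x\cdot l'$ whenever both sides are defined.

A morphism consists of a function on $S$ and a monotone function on $T$, preserving $\mathrm{lo}$, $\mathrm{hi}$ and the actions. We put $h\le k$ if $h$ and $k$ agree on $S$ and $h\le k$ pointwise on $T$. In particular, homotopic morphisms agree on states.

**Lemma 5.** *Finite coproducts and coinserters of finite systems exist in the 2-category of all systems. They are finite, and can be computed.*

*Proof.* Coproducts are disjoint unions. Given $h,k:B\to X$ between finite systems, call $q:X\to Y$ a *solution* if $qh\le qk$. Solutions are the models of a partial Horn theory, with constants for the elements of $X$. Every such theory has an initial model (Palmgren and Vickers 2007), so there is an initial solution $X\to Q$.

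Any solution $q:X\to Y$ factors through a finite one, $Y'$, defined as follows. The states of $Y'$ are those in $q(S_X)$, together with their immediate successors in $Y$. Its poset is $q(T_X)$, with the order induced from $Y$, together with a separate chain $\mathrm{lo}(z)<\mathrm{hi}(z)$ for each state $z\notin q(S_X)$. These extra states are not enabled, and on $q(S_X)$ the structure is that of $Y$.

The evident map $Y'\to Y$ preserves the structure and is injective on states, so $Y'$ satisfies the relations. The map $X\to Y'$ is a solution, and
$$|S_{Y'}|\le(1+|\Sigma|)\,|S_X|,\qquad |T_{Y'}|\le|T_X|+2\,|\Sigma|\,|S_X|.$$

Take $Y=Q$. By initiality, $Q'\to Q$ has a section, so $Q$ satisfies these bounds. It can therefore be found by exhaustive search, as the initial one among the solutions within the bounds.

Since $Q'\to Q$ is onto, every state of $Q$ comes from $X$ or is a successor of one which does. Likewise every element of $T_Q$ comes from $X$ or is a value of $\mathrm{lo}$ or $\mathrm{hi}$. Hence $jq\le j'q$ implies $j\le j'$, which is the two-dimensional universal property. ∎

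Let $\mathfrak C$ now be a skeleton of the finite systems. Equifiers are trivial in a locally posetal 2-category, so $\mathfrak K=\mathfrak C^{\mathrm{op}}$ has finite PIE limits. We continue to draw arrows in $\mathfrak C$.

**Lemma 6.** *Given a state $y$ of a finite system $Y$, we can compute an elementary cover $e:Y\to Y'$ such that $e(y)$ is enabled.*

*Proof.* Let $B$ have no states and a one-element poset. Let $u,v:B\to Y$ pick out $\mathrm{hi}(y)$ and $\mathrm{lo}(y)$. Since $v\le u$, Lemma 1 gives $e\le e'$ with $eu\le e'v$. Thus $e(y)=e'(y)$, and
$$\mathrm{hi}(e(y))\le\mathrm{lo}(e'(y))=\mathrm{lo}(e(y)).\qquad∎$$

**Lemma 7.** *Let $\kappa:Z\to Z'$ be a morphism of systems which identifies any two comparable elements of $T_Z$. For every elementary cover $e:Y\to Y'$ and every $h:Y\to Z$, there is $h':Y'\to Z'$ with $h'e=\kappa h$.*

*Proof.* The system $Y'$ is the cocomma object of some $f:B\to Y$ and $g:B\to C$, with $f\simeq\tau g$. Then $hf\simeq h\tau g$, and so $\kappa hf=\kappa h\tau g$. The pair $(\kappa h,\kappa h\tau)$ induces $h'$. ∎

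For finite $Z$ there is a universal such $\kappa:Z\to Z^+$, namely the coinserter which imposes the reverse of each inequality in $T_Z$. Put $Z^{(0)}=Z$ and $Z^{(n+1)}=(Z^{(n)})^+$. These systems are finite and computable. The sequence need not stabilise, because enabling a state can create successors which are not enabled.

### 6.2 The Lower Bound

**Theorem 4.** *There are a countable locally posetal base and a computable family of atomic sequents $\sigma_i$ over it with the following properties. The base has finite hom-posets and finite PIE limits, and its hom-posets, composition and limits are computable. Furthermore:*

1. *provability of $\sigma_i$, which is the same in $\mathsf W$, $\mathsf W^t$ and $\mathsf W^d$, is undecidable;*
2. *no computable function of $i$ bounds, for all provable $\sigma_i$, the least size of a proof in $\mathsf W$ or in $\mathsf W^t$;*
3. *no computable function of $i$ bounds, for all provable $\sigma_i$, the least number of descents in a proof in $\mathsf W^d$.*

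*In particular, cut elimination fails over this base for both $\mathsf W$ and $\mathsf W^t$.*

*Proof.* We use the base of Section 6.1. Let $F$ be the system with one state $x$ and the poset $\mathrm{lo}(x)<\mathrm{hi}(x)$. Morphisms $F\to Y$ correspond to states of $Y$, and homotopic ones are equal. Let $P$ be an atom of type $F$.

The indices are pairs $i=(w,w')$ of words over $\Sigma$. By repeated use of Lemma 6, compute a cover $F\to X_i$ such that $x\cdot w$ and $x\cdot w'$ are defined in $X_i$. (We keep the name $x$ for its images.) Let $f,g:F\to X_i$ pick out these two states, and let $\sigma_i$ be $f^*P\vdash g^*P$. The three calculi agree on $\sigma_i$ by Theorem 1 and Proposition 2.

Write $E(i,n)$ for the statement that $x\cdot w=x\cdot w'$ in $X_i^{(n)}$. This is decidable, and it implies $E(i,n+1)$. We establish four facts.

**(A)** *If $w=w'$ in $M$, then $\sigma_i$ is provable.* Take words $w=w_0,\dots,w_k=w'$, each obtained from the previous one by applying a relation. Lemma 6 gives a cover $e$ of $X_i$ after which every $x\cdot w_j$ is defined. These states are then equal. So $ef=eg$, and Proposition 2 applies.

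**(B)** *If $E(i,n)$, then $w=w'$ in $M$.* Regard $M$ as a system, acting on itself by right multiplication, with a one-element poset. By Lemma 7, with $\kappa=1_M$, the morphism $F\to M$ sending $x$ to $1$ extends to $X_i$. By universality it then extends to every $X_i^{(n)}$.

**(C)** *If $ef\simeq eg$ for a cover $e:X_i\to X'$ of length $n$, then $E(i,n)$.* Applying Lemma 7 $n$ times, we factor $X_i\to X_i^{(n)}$ through $e$. And $ef=eg$, since their domain is $F$.

**(D)** *If $\sigma_i$ has a proof in $\mathsf W^d$ with at most $n$ descents, then $E(i,n)$.* Such a proof has only formulae $u^*P$ on the left, and only formulae $v^*P$ and substitution instances of $\bot$ on the right. Consider a subproof with at most $m$ descents, ending in a sequent of type $Y$. We show by induction that, for every $h:Y\to Z$ with $Z$ finite, there are $u^*P$ on the left and $v^*P$ on the right such that $hu$ and $hv$ become equal in $Z^{(m)}$.

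Axioms and weakening are immediate. For substitution, we precompose $h$ with the substituted morphism. The homotopy rule and the $\Rightarrow$ rules leave instances of $P$ unchanged. For descent along $e$, Lemma 7 gives $h':Y'\to Z^+$ with $h'e=\kappa h$. We apply the inductive hypothesis to $h'$, and use $(Z^+)^{(m-1)}=Z^{(m)}$. Taking $h=1_{X_i}$ at the end gives (D).

By (A), (B), (C) and Proposition 2, $\sigma_i$ is provable iff $w=w'$ in $M$. This proves 1.

Suppose that $b$ is a computable bound as in 2. Proofs in $\mathsf W$ are proofs in $\mathsf W^t$, so Proposition 3 applies in either case. Together with (A), (B) and (C), it shows that $w=w'$ in $M$ iff $E(i,r(b(i)))$. This decides the word problem, a contradiction.

If $b$ is a computable bound as in 3, then (A), (B) and (D) show that $w=w'$ in $M$ iff $E(i,b(i))$, with the same contradiction. Finally, a cut-free proof in $\mathsf W$ or $\mathsf W^t$ is a proof in $\mathsf W^d$ with no descents, so 3 excludes cut elimination. ∎

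### 6.3 Evaluation

White hoped that closure properties of the actions would guarantee closure properties of the logic. Our last base has all the limits he asks for, and any two of its actions can be compared by a finite computation. Yet the logic identifies actions which the base keeps apart, and the reasoning needed to identify them is not computably bounded. By Remark 1, the same identifications are forced without negation, as long as Frobenius holds.

Our results have three limits of scope. They use the two-dimensional universal property of comma objects, so we make no claim about White's *weak* comma objects of partial maps, whose universal property holds only up to restriction. They do not apply to logics which give up both classical negation and Frobenius in order to keep 2-cells directed. And Theorems 1 and 3 are proved only with the totality axioms, whereas Theorems 2 and 4 also apply to White's rules without them.

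## References

Boone, W. W. 1959. The word problem. *Annals of Mathematics* 70, 207–265.

Brown, E. H. 1962. Cohomology theories. *Annals of Mathematics* 75, 467–484.

Clarke, B., Scherer, G., and Zeilberger, N. 2025. *The free bifibration on a functor*. arXiv:2511.07314.

Coste, M., Lombardi, H., and Roy, M.-F. 2001. Dynamical method in algebra: effective Nullstellensätze. *Annals of Pure and Applied Logic* 111, 203–256.

Dawson, R., Paré, R., and Pronk, D. 2003. Undecidability of the free adjoint construction. *Applied Categorical Structures* 11, 403–419.

Gabriel, P., and Zisman, M. 1967. *Calculus of Fractions and Homotopy Theory*. Springer.

Helfer, J. 2019. *First-order homotopical logic*. arXiv:1908.08944.

Laretto, A., Loregian, F., and Veltri, N. 2025. *Doctrinal semantics of directed first-order logic*. arXiv:2504.11225.

Lawvere, F. W. 1970. Equality in hyperdoctrines and comprehension schema as an adjoint functor. *Proceedings of Symposia in Pure Mathematics* 17, 1–14.

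McCord, M. C. 1966. Singular homology groups and homotopy groups of finite topological spaces. *Duke Mathematical Journal* 33, 465–474.

Minian, E. G. 2002. Cat as a Λ-cofibration category. *Journal of Pure and Applied Algebra* 167, 301–314.

Negri, S. 2003. Contraction-free sequent calculi for geometric theories with an application to Barr's theorem. *Archive for Mathematical Logic* 42, 389–401.

Novikov, P. S. 1955. On the algorithmic unsolvability of the word problem in group theory. *Trudy Matematicheskogo Instituta imeni Steklova* 44.

Palmgren, E., and Vickers, S. J. 2007. Partial Horn logic and cartesian categories. *Annals of Pure and Applied Logic* 145, 314–353.

Parikh, R. J. 1973. Some results on the length of proofs. *Transactions of the American Mathematical Society* 177, 29–36.

*A path-homotopy model for the fundamental group of a finite category*. Preprint, arXiv:2612.49245.

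Post, E. L. 1947. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12, 1–11.

Stong, R. E. 1966. Finite topological spaces. *Transactions of the American Mathematical Society* 123, 325–340.

White, G. 2012. *Reasoning about unreliable actions*. arXiv:1202.0255.
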